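# Local algorithms reach the extended Parisi value on semirandom CSPs of small codegree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a local algorithm for Boolean constraint satisfaction problems (CSPs) of bounded arity in which the hypergraph and the predicates are arbitrary and only the literal signs are random. Suppose each of the $n$ variables lies in at most $\Delta$ constraints, and each pair in at most $\lambda$. In expectation, the algorithm beats a random assignment by a sum of extended Parisi values, one per variable, up to an error $O((\lambda/\Delta)^c\,n\sqrt\Delta)$, where $c>0$ is absolute. On random CSPs of clause density $\alpha$, it satisfies a fraction $\mathbb E[f]+\mathsf{ALG}/\sqrt\alpha-O(\alpha^{-1/2-c})$ for every predicate $f$. This strengthens a theorem of Chen, Huang, and Marwaha, which needs a random hypergraph, a predicate without linear terms, and the existence of a Parisi minimizer, and which gives no rate. For bounded $\lambda$ and predicates without linear terms, the algorithm also tolerates adversarial signs on a small constant fraction of the constraints, with a correspondingly small loss.

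## 1 Introduction

A shallow quantum circuit for a sparse optimization problem is a local algorithm, so any claim of advantage for it must be measured against the best classical local algorithm. Chen, Huang, and Marwaha [CHM23] studied this benchmark on random CSPs of large clause density. Under a technical assumption, their message-passing algorithm attains the *extended Parisi value* of an associated spin glass. For even predicates, this matches a barrier that also binds quantum circuits of small logarithmic depth.

Their analysis relies on the instance looking like a regular hypertree, where incoming messages are independent. Structured instances, such as lattices, are full of short cycles. For these, the known general guarantees give the right order of improvement over a random assignment, but not the Parisi constant.

We show that the tree structure is unnecessary. If the literal signs are random, a local algorithm attains the extended Parisi value on *every* hypergraph whose codegrees are small compared to its degrees. The result needs no assumption on the Parisi functional, covers all predicates, and has a polynomially small error.

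### 1.1 Background

Fix $r\ge2$ and $f:\{\pm1\}^r\to\{0,1\}$. An instance of $\mathsf{CSP}_f(\alpha)$ has $n$ variables and $\alpha n$ independent constraints. Each applies $f$ to $r$ i.i.d. uniform variables with i.i.d. uniform signs. A *mixture* is a polynomial with non-negative coefficients and no constant term. The mixture of $f$ is $\xi_f(t)=\sum_{S\ne\varnothing}\hat f(S)^2t^{|S|}$.

For a mixture $\xi$ and a step function $\mu:[0,1)\to[0,\infty)$, let $\Phi$ solve
$$\Phi_t+\tfrac12\xi''(t)\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|.$$
With $Z\sim\mathcal N(0,1)$, define
$$\mathsf P_\xi(\mu)=\mathbb E\,\Phi\big(0,\sqrt{\xi'(0)}\,Z\big)-\frac12\int_0^1t\,\xi''(t)\mu(t)\,dt,\qquad \mathsf{ALG}_\xi=\inf_\mu\mathsf P_\xi(\mu).$$
The linear part of $\xi$ enters as a Gaussian external field, as in [Sel21]. The functional extends by continuity to a larger class $\mathscr L_\xi$ in which step functions are dense, so the infimum over $\mathscr L_\xi$ is the same [AMS20, Sections 4 and 6]. When $\xi'(0)=0$, this is the value used in [CHM23].

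Two instances are *$t$-correlated* if they share a $t$ fraction of their constraints and are otherwise independent. An algorithm is *overlap-concentrated* if, for every $t$, the normalized inner product of its outputs on such a pair concentrates around its mean as $n\to\infty$.

**Theorem 1.1** ([CHM23]). *Suppose that $f$ has no linear Fourier terms and that $\mathsf P_{\xi_f}$ has a minimizer in $\mathscr L_{\xi_f}$. For every $\epsilon>0$ and all large $\alpha$, some overlap-concentrated algorithm satisfies at least a fraction $\mathbb E[f]+(\mathsf{ALG}_{\xi_f}-\epsilon)/\sqrt\alpha$ of $\mathsf{CSP}_f(\alpha)$ with high probability.*

**Theorem 1.2** ([JMSS22, Corollary 6.10], building on [HS21]). *Suppose that $f$ is even. For every $\epsilon>0$ and all large $\alpha$, every overlap-concentrated algorithm satisfies at most a fraction $\mathbb E[f]+(\mathsf{ALG}_{\xi_f}+\epsilon)/\sqrt\alpha$ of $\mathsf{CSP}_f(\alpha)$ with high probability.*

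### 1.2 Statement of results

**Definition 1.3** (Semirandom CSP). A *template* of arity $r$ has variables $[n]$ and a finite set $E$ of constraints. Constraint $a$ has a nonempty set $\partial a$ of at most $r$ variables and a predicate $f_a:\{\pm1\}^{\partial a}\to\{0,1\}$. Write $\partial i$ for the set of constraints containing $i$. For integers $\Delta\ge\lambda\ge1$, the template is *$(\Delta,\lambda)$-bounded* if every variable lies in at most $\Delta$ constraints and every pair of variables lies in at most $\lambda$.

A *signing* $J$ assigns $J_{a,i}\in\{\pm1\}$ to each $a\in E$ and $i\in\partial a$. The number of constraints satisfied by $x$ is
$$\mathrm{val}_J(x)=\sum_{a\in E}f_a\big((J_{a,i}x_i)_{i\in\partial a}\big).$$

We give each variable its own mixture, by sharing every Fourier weight equally among the variables involved:
$$\xi_i(t)=\sum_{a\in\partial i}\ \sum_{S\subseteq\partial a,\ i\in S}\frac{\hat f_a(S)^2}{|S|}\,t^{|S|},\qquad \mathsf{VAL}=\sum_{a\in E}\mathbb E[f_a]+\sum_{i=1}^n\mathsf{ALG}_{\xi_i}.$$
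An algorithm is *$R$-local* if each variable receives an independent random label, and the output at $i$ is determined by the labels and signed constraints within distance $R$ of $i$.

**Theorem 1.4** (Main theorem). *There are an absolute constant $c>0$ and constants $C_r$ with the following property. For all $r$, $\Delta$, and $\eta\in(0,1]$, there is a $\Delta^4$-local algorithm $\mathcal A$ such that, on every $(\Delta,\lambda)$-bounded template of arity $r$ with $\lambda\le\eta\Delta$,*
$$\mathbb E\big[\mathrm{val}_J(\mathcal A(J))\big]\ \ge\ \mathsf{VAL}-C_r\,\eta^c\,n\sqrt\Delta.\tag{1}$$
*The expectation is over a uniform signing $J$ and the labels.*

The algorithm uses one-variable update rules that depend only on $r$, $\xi_i/\Delta$, and $\eta$. We treat these as given, as [CHM23] does with the solution of the Parisi equation. Beyond them, it needs $\mathrm{poly}(n,\Delta)$ real arithmetic operations and one-dimensional random draws.

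**Theorem 1.5** (Robustness). *In the setting of Theorem 1.4, suppose that no $f_a$ has linear Fourier terms. With probability at least $1-e^{-n}$ over $J$, the following holds for every signing $\tilde J$ that differs from $J$ on at most $\eta n\Delta/\lambda$ constraints. In expectation over the labels, both $\mathrm{val}_{\tilde J}(\mathcal A(\tilde J))$ and $\mathrm{val}_J(\mathcal A(\tilde J))$ are at least the right side of (1).*

For $\lambda=1$, the adversary may re-sign an $\eta$ fraction of the constraints, although the advantage being protected is only a fraction of order $\Delta^{-1/2}$. Linear terms must be excluded here, since about $\sqrt\Delta$ changes per variable cancel a sum of unary constraints.

On the random model, Theorem 1.4 gives the following strengthening of Theorem 1.1. It applies, for example, to Max-$r$-SAT.

**Corollary 1.6** (Random CSPs). *For every predicate $f:\{\pm1\}^r\to\{0,1\}$ and every $\alpha\ge1$, there is a local, overlap-concentrated algorithm that, with high probability as $n\to\infty$, satisfies at least a fraction*
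$$\mathbb E[f]+\frac{\mathsf{ALG}_{\xi_f}}{\sqrt\alpha}-O_r\big(\alpha^{-1/2-c}\big)$$
*of the constraints of $\mathsf{CSP}_f(\alpha)$.*

For even $f$, Theorem 1.2 shows that the constant $\mathsf{ALG}_{\xi_f}$ is optimal among overlap-concentrated algorithms. In particular, the sum $\sum_i\mathsf{ALG}_{\xi_i}$ in (1) cannot be multiplied by a constant larger than $1$. Overlap-concentrated algorithms include the QAOA and circuits on a fixed bounded-degree architecture, up to depth $c(\alpha)\log n$ [CLSS22]. So the failure of quantum advantage for even predicates in [CHM23] holds without the minimizer assumption.

We give three examples.

- If all constraints use $f$ and each variable occurs exactly $\alpha$ times in each position, then $\xi_i=\alpha\xi_f$. The expected satisfied fraction is at least $\mathbb E[f]+(\mathsf{ALG}_{\xi_f}-O_r((\lambda/\alpha)^c))/\sqrt\alpha$, whatever the girth.
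- For randomly signed Max-2XOR on any simple graph with degrees $d_i\le\Delta$, the bound is $\frac12|E|+\frac12\mathsf{ALG}_{t^2/2}\sum_i\sqrt{d_i}-O(n\Delta^{1/2-c})$. By [AMS20] and the recent preprint [OAI26], $\mathsf{ALG}_{t^2/2}$ is the Parisi constant $0.763\ldots$. Our proofs do not use this identification.
- Some bound on codegrees is necessary. With $\Delta$ parallel 2XOR constraints on each edge of a perfect matching, the expected optimum is at most $\frac12|E|+\frac14n\sqrt\Delta$, whereas $\mathsf{VAL}\approx\frac12|E|+0.38\,n\sqrt\Delta$.

Our results have some limitations. The exponent $c$ is small, and the error in (1) is measured against the maximum degree. Our radius grows with $\Delta$, while the radius in [CHM23] depends only on the accuracy. On regular instances of high girth, their analysis also allows arbitrary signs, which ours does not.

### 1.3 Proof overview

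The algorithm is a random walk from the origin inside $[-1,1]^n$. Each variable runs a one-dimensional martingale, its *schedule*, driven by a stream of Gaussian inputs. The instance is used to choose how the inputs of different variables are *correlated*, with each other and with the linear part of the objective.

Every correlation matrix has unit diagonal, so the inputs of a single variable are exactly i.i.d. Gaussian on any hypergraph. This replaces state evolution. After describing the algorithm in Section 2, we prove three things.

1. The correlation matrices have bounded operator norm. With small codegrees, this makes the neighbors of a typical variable nearly independent (Section 3).
2. A resolvent of the Hessian gives correlations under which each variable gains the Euclidean norm of its row of the rescaled Hessian. Small codegrees make the resolvent so concentrated that a union bound covers *all* states of the walk. We therefore never track how the walk depends on the signs (Section 4).
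3. There are schedules whose gains add up to $\mathsf{ALG}_\xi$. We obtain them from a finite-dimensional minimization, where a minimizer always exists (Section 5).

Errors from different steps add and are never amplified, which gives the polynomial rate. Appendix A deduces Corollary 1.6, and Appendix B separates the linear terms from the rest of the objective.

| Symbol | Meaning |
|---|---|
| $x_i^\ell$ | position of variable $i$ after $\ell$ steps |
| $\sigma_i^\ell$ | its speed |
| $\theta_i^\ell$ | rate at which it reveals its linear term |
| $\zeta_i^\ell$ | its Gaussian input |
| $V^\ell$ | matrix that correlates the inputs |

### 1.4 Related work

**Message passing.** The martingale control problem behind $\mathsf{ALG}_\xi$ comes from [Mon19, AMS20], and [Sel21] adds an external field. The sparse versions [AMS21, CHM23] need locally treelike instances. For pairwise interactions, universality results cover sparse random graphs [EG24] and message passing with sparse variance profiles [Hac24], and robust simulations of message passing appear in [IS24]. A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick (SK) model was recently given in [HCKO26].

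**Hessian ascent.** Subag [Sub21] optimized spherical spin glasses by following the Hessian. The work closest to ours in method is by Jekel, Sandhu, and Shi [JSS24]. They treat the SK model under full replica symmetry breaking, using Gaussian steps whose covariance is built from a resolvent and controlled uniformly over diagonal shifts. We borrow both ideas. They compare the walk to a diffusion and take $\exp(O(\epsilon^{-2}))$ steps for accuracy $\epsilon$; normalizing the diagonal exactly lets us avoid that comparison.

Walks with adaptively chosen covariance go back to Bansal [Ban10]. Our square-root formula for the gain, and the gradual revealing of disorder, parallel the multi-species spherical theory of [HS23]; see also [HSS26]. Our diagonal shift is a complex form of the Bethe Hessian [SKZ14]. Its stability analysis uses the hyperbolic distance familiar from the vector Dyson equation [AEK19].

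**Bounded-degree and semirandom CSPs.** Barak et al. [BMO+15] beat a random assignment by $e^{-O(r)}\sum_i\sqrt{d_i}$ on triangle-free instances with arbitrary signs. Lin and Zhu [LZ16] show that the QAOA gains a fraction $\Omega(\Delta^{-1/2})$ on typical bounded-degree instances, such as randomly signed ones. Worst-case hypergraphs with random signs are also a standard model for refutation [Fei07].

## 2 A local algorithm for semirandom CSPs

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $r$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Set
$$\epsilon=\eta^c,\qquad K=\epsilon^{-13},\qquad L=\lceil\epsilon^{-C_0}\rceil,\qquad\delta=1/L,\qquad\Lambda=L^{1/12}.$$
By Lemma 5.1, $\mathsf{ALG}_{\xi_i}\le\sqrt\Delta$. So if $\epsilon$ exceeds a small constant $\epsilon_0(r)$, a uniformly random assignment proves both theorems. We assume from now on that $\epsilon\le\epsilon_0(r)$.

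The symbol $\mathsf p$ denotes a factor $\epsilon^{-C}$, where $C$ is absolute, may change from line to line, and does not depend on $C_0$ or $c$. It absorbs constants that depend on $r$. Only finitely many such factors occur. We choose $C_0\ge40$ large, and then $c\le\frac12$ small, so that all of them satisfy
$$\mathsf p\,L^{-1/6}\le\epsilon,\qquad\mathsf p\,L\,\eta^{1/8}\le\epsilon^4.\tag{2}$$
We often use $1/\Delta\le\lambda/\Delta\le\eta$.

Put $\bar\xi_i=\xi_i/\Delta$, so that $\bar\xi_i'(1)\le1$ and $\mathsf{ALG}_{\xi_i}=\sqrt\Delta\,\mathsf{ALG}_{\bar\xi_i}$. The normalized advantage over a random assignment is the multilinear polynomial
$$H_J(x)=\frac1{\sqrt\Delta}\sum_{a\in E}\ \sum_{\varnothing\ne S\subseteq\partial a}\hat f_a(S)\prod_{i\in S}J_{a,i}x_i=\langle h_J,x\rangle+F_J(x),$$
where $F_J$ collects the terms of degree at least $2$. Our goal is to reach $\sum_i\mathsf{ALG}_{\bar\xi_i}-O(\epsilon n)$.

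The algorithm has three ingredients. The first governs a single variable. Let $\chi$ truncate a real number to $[-\Lambda,\Lambda]$.

**Definition 2.1** (Schedule). A *schedule* draws a random seed and then reads inputs $\zeta_1,\dots,\zeta_L$. For $0\le\ell<L$, it specifies $\theta_\ell\ge0$ as a function of the seed, and $\sigma_\ell\ge0$ as a function of the seed and $\zeta_1,\dots,\zeta_\ell$. Its *path* is given by $x_0=0$ and $x_{\ell+1}=x_\ell+\sqrt\delta\,\sigma_\ell\,\chi(\zeta_{\ell+1})$.

**Proposition 2.2** (proved in Section 5). *Let $\xi$ be a mixture of degree at most $r$ with $\xi'(1)\le1$. There is a schedule that always satisfies $\sigma_\ell,\theta_\ell\le K$, $|x_\ell|\le1$, and $\delta\sum_\ell\theta_\ell^2\le\xi'(0)$. On i.i.d. standard Gaussian inputs independent of the seed, it also satisfies*
$$\delta\sum_\ell\big|\mathbb E\sigma_\ell^2-1\big|=O(\epsilon^2),\tag{3}$$
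$$\delta\sum_\ell\mathbb E\Big[\sigma_\ell\sqrt{\theta_\ell^2+\xi''(\ell\delta)}\Big]\ge\mathsf{ALG}_\xi-O(\epsilon).\tag{4}$$

The second ingredient correlates the inputs. A *state* is a triple $\pi=(x,\sigma,\theta)\in[-1,1]^n\times[0,K]^n\times[0,K]^n$. For a state and a real matrix $V$ with $n$ rows and at least $n$ columns, define
$$(B_J)_{ij}=\sigma_i\sigma_j\,\partial_i\partial_jF_J(x),\qquad\mathrm{gain}_J(V)=\sum_i\sigma_i\theta_iV_{ii}+\tfrac12\langle B_J,VV^{\mathsf T}\rangle,$$
$$R_i=\frac1\Delta\sum_{a\in\partial i}R_{i,a},\qquad R_{i,a}=\sum_{S\subseteq\partial a,\ i\in S}\hat f_a(S)^2\sum_{j\in S\setminus i}\sigma_j^2\prod_{k\in S\setminus\{i,j\}}x_k^2.$$
Call two signings *close* if they differ on at most $\eta n\Delta/\lambda$ constraints.

**Proposition 2.3** (proved in Section 4). *To each signing $J$ and state $\pi$ one can assign $V_J(\pi)\in\mathbb R^{n\times3n}$ with unit rows and $\|V_J(\pi)\|\le\mathsf p$. Row $i$ is computed from data within distance $3\Delta^3$ of $i$, and is supported on the columns $j,n+j,2n+j$ with $j$ in that ball.*

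*Moreover, a uniform signing $J$ is* good *with probability at least $1-e^{-n/\epsilon}$, where good means the following.*

1. *We have $|F_J|\le n/\epsilon$ on $[-2,2]^n$, and $\|B_J\|_F\le\mathsf p\sqrt n$ in every state.*
2. *For every state $\pi$ and every $\tilde J$ close to $J$,*
$$\mathrm{gain}_J\big(V_{\tilde J}(\pi)\big)\ge\sum_i\sigma_i\sqrt{\theta_i^2+R_i}-3\epsilon n.$$

The third ingredient makes the linear part Gaussian and independent of the rest.

**Lemma 2.4** (proved in Appendix B). *From a uniform signing $J$, each variable $i$ can use its own signs and fresh randomness to produce new signs $(J'_{a,i})_{a\in\partial i}$ and a number $\tilde h_i$ with the following properties. The signing $J'$ is uniform. The $\tilde h_i\sim\mathcal N(0,\bar\xi_i'(0))$ are independent of each other and of $J'$. Finally,*
$$\mathbb E\max_{x\in[-1,1]^n}\big|H_J(x)-\langle\tilde h,x\rangle-F_{J'}(x)\big|\le\epsilon n.$$
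*If no predicate has linear terms, then $J'=J$ and $\tilde h=0$.*

> **Algorithm $\mathcal A$.**
>
> 1. Compute $(J',\tilde h)$ from the input signing by Lemma 2.4.
> 2. Each variable $i$ takes the schedule for $\bar\xi_i$ and draws its seed, which fixes the $\theta_i^\ell$. It draws independent standard Gaussians $w_i^\ell,w_{n+i}^\ell,w_{2n+i}^\ell$ for $1\le\ell\le L+1$, conditioned on
> $$\sqrt\delta\sum_{\ell<L}\theta_i^\ell w_i^{\ell+1}+\Big(\bar\xi_i'(0)-\delta\sum_{\ell<L}(\theta_i^\ell)^2\Big)^{1/2}w_i^{L+1}=\tilde h_i.\tag{5}$$
> 3. For $\ell=0,\dots,L-1$, set $V^\ell=V_{J'}(x^\ell,\sigma^\ell,\theta^\ell)$ and $\zeta^{\ell+1}=V^\ell w^{\ell+1}$. Each variable $i$ feeds $\zeta_i^{\ell+1}$ to its schedule.
> 4. Output independent signs with means $x_i^L$.

The radius is at most $3L\Delta^3+2\le\Delta^4$. By multilinearity, step 4 does not change the expected objective, so it suffices to study $x^L$.

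We will use the following fact twice.

**Fact 2.5.** *Let $P$ be a polynomial map of degree at most $r$ from $\mathbb R^n$ to a normed space, with norm at most $M$ on $[-2,2]^n$. For $x,y\in[-1,1]^n$, the part of $P(x+y)$ of degree $k$ in $y$ has norm $O(M\|y\|_\infty^k)$.*

*Proof.* Apply Lagrange interpolation at $r+1$ fixed points of $[-1,1]$ to $t\mapsto P(x+ty/\|y\|_\infty)$. ∎

## 3 Independence without trees

In this section we run steps 2 and 3 with a *fixed* signing in place of $J'$, and with $\tilde h$ Gaussian as in Lemma 2.4. This describes the algorithm conditionally on $J'$.

Given the seeds, the left side of (5) with unconditioned Gaussians has the law of $\tilde h_i$. Averaging over $\tilde h$ therefore removes the conditioning: the entries of the vectors $w^\ell$ are i.i.d. standard Gaussians, independent of the seeds. Let $\mathcal F_\ell$ be generated by the seeds and $w^1,\dots,w^\ell$. Given $\mathcal F_\ell$,
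$$\zeta^{\ell+1}\sim\mathcal N(0,Q^\ell),\qquad Q^\ell=V^\ell(V^\ell)^{\mathsf T},\qquad Q^\ell_{ii}=1,\qquad\|Q^\ell\|_F\le\mathsf p\sqrt n.$$

The *transcript* of a variable consists of its seed and its inputs. Under the *product law*, all seeds and inputs are independent and the inputs are standard Gaussian. For $A\subseteq[n]$, let $\mathrm{tv}(A)$ be the total variation distance between the true law of the transcripts of $A$ and the product law.

**Lemma 3.1.** *We have $\mathrm{tv}(\{i\})=0$ for every $i$. If $A_1,\dots,A_N$ are sets such that each pair of variables lies in at most $N'$ of them, then $\sum_k\mathrm{tv}(A_k)\le\mathsf pL\sqrt{NN'n}$.*

*Proof.* The total variation distance between $\mathcal N(0,Q)$ and $\mathcal N(0,I)$ is at most $2\|Q-I\|_F$. This is trivial if $\|Q-I\|_F\ge\frac12$. Otherwise the relative entropy is at most $\frac12\|Q-I\|_F^2$, and Pinsker's inequality applies.

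Consider hybrid transcripts that use the true inputs up to time $\ell$ and fresh independent Gaussians afterwards. Comparing consecutive hybrids conditionally on $\mathcal F_\ell$ gives
$$\mathrm{tv}(A)\le2\sum_{\ell<L}\mathbb E\|Q_A^\ell-I\|_F,$$
where $Q_A^\ell$ is the principal submatrix on $A$. This vanishes for singletons. In general, $\sum_k\|Q^\ell_{A_k}-I\|_F^2\le N'\|Q^\ell\|_F^2$, and Cauchy–Schwarz finishes the proof. ∎

In particular, (3) and (4) hold for every variable in the algorithm. Let $R_i^\ell$ be the value of $R_i$ at step $\ell$.

**Lemma 3.2.** *We have $\delta\sum_\ell\sum_i\mathbb E\big|R_i^\ell-\bar\xi_i''(\ell\delta)\big|=O(\epsilon^2n)$.*

*Proof.* The term $R^\ell_{i,a}$ is bounded by $\mathsf p$ and depends only on the transcripts of $\partial a\setminus i$. Let $\bar R^\ell_{i,a}$ and $\bar R_i^\ell$ be the means under the product law. Then
$$\mathbb E(R_i^\ell-\bar R_i^\ell)^2=\Delta^{-2}\sum_{a,b\in\partial i}\mathbb E\big[(R^\ell_{i,a}-\bar R^\ell_{i,a})(R^\ell_{i,b}-\bar R^\ell_{i,b})\big].$$
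At most $r\lambda\Delta$ pairs $(a,b)$ share a variable other than $i$. Every other summand vanishes under the product law, so it is at most $\mathsf p\cdot\mathrm{tv}\big((\partial a\cup\partial b)\setminus i\big)$.

As $(i,a,b)$ varies, there are at most $n\Delta^2$ such sets. We claim that a pair $j\ne k$ lies in at most $4r\lambda\Delta$ of them. If $j,k\in\partial a$, there are at most $\lambda$, $r$, and $\Delta$ choices for $a$, $i$, and $b$ in turn. If $j\in\partial a$ and $k\in\partial b$, there are at most $\Delta$, $r$, and $\lambda$ choices. The other two cases are symmetric. Lemma 3.1 and (2) now give
$$\sum_i\mathbb E(R_i^\ell-\bar R_i^\ell)^2\le\mathsf pL\sqrt\eta\,n\le\epsilon^4n,$$
and so $\sum_i\mathbb E|R_i^\ell-\bar R_i^\ell|\le\epsilon^2n$.

It remains to evaluate $\bar R_i^\ell$. By (3) and $\mathbb E\chi(Z)^2=1-O(\Lambda^{-2})$, we have $\mathbb E(x_k^\ell)^2=\ell\delta+O(\epsilon^2)$. Hence the product-law mean of $(\sigma_j^\ell)^2\prod_{k\in S\setminus\{i,j\}}(x_k^\ell)^2$ is within $|\mathbb E(\sigma_j^\ell)^2-1|+O(\epsilon^2)$ of $(\ell\delta)^{|S|-2}$. Substituting $(\ell\delta)^{|S|-2}$ for these terms in $R_i$ gives exactly $\bar\xi_i''(\ell\delta)$. Their coefficients sum to at most $r$, so (3) gives $\delta\sum_\ell|\bar R_i^\ell-\bar\xi_i''(\ell\delta)|=O(\epsilon^2)$. ∎

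### 3.1 Evaluating the objective

**Proposition 3.3.** *Let $J$ be good, and run steps 2 and 3 with any fixed signing close to $J$. Then*
$$\mathbb E\big[\langle\tilde h,x^L\rangle+F_J(x^L)\big]\ge\sum_i\mathsf{ALG}_{\bar\xi_i}-O(\epsilon n).$$

*Proof.* By (5), both $\tilde h_i$ and $x_i^L$ are sums of martingale increments for $(\mathcal F_\ell)$. Orthogonality of increments and Gaussian integration by parts give
$$\mathbb E[\tilde h_ix_i^L]=\mathbb P(|Z|\le\Lambda)\cdot\delta\sum_\ell\mathbb E[\sigma_i^\ell\theta_i^\ell V^\ell_{ii}].$$

Next, expand $F_J(x^{\ell+1})$ around $x^\ell$. The first-order term has conditional mean zero. By Fact 2.5, the terms of order at least $3$ total $O\big(\frac n\epsilon(\sqrt\delta K\Lambda)^3\big)\le\delta\,\mathsf pL^{-1/4}n$. The second-order term is $\frac\delta2\sum_{i\ne j}(B_J)_{ij}\chi(\zeta_i^{\ell+1})\chi(\zeta_j^{\ell+1})$.

For standard Gaussians $Z,Z'$ with correlation $t$, the function $t\mapsto\mathbb E[\chi(Z)\chi(Z')]$ vanishes at $0$. Its derivative is $\mathbb E[\chi'(Z)\chi'(Z')]\in[1-2\Lambda^{-2},1]$. So the conditional mean of the second-order term is within $\delta\Lambda^{-2}\|B_J\|_F\|Q^\ell\|_F\le\delta\,\mathsf pL^{-1/6}n$ of $\frac\delta2\langle B_J,Q^\ell\rangle$.

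Summing over $\ell$ and using (2) and Proposition 2.3, we get
$$\mathbb E\big[\langle\tilde h,x^L\rangle+F_J(x^L)\big]\ge\delta\sum_\ell\mathbb E\,\mathrm{gain}_J(V^\ell)-O(\epsilon n)\ge\delta\sum_{\ell,i}\mathbb E\Big[\sigma_i^\ell\sqrt{(\theta_i^\ell)^2+R_i^\ell}\Big]-O(\epsilon n).$$
Replacing $R_i^\ell$ by $\bar\xi_i''(\ell\delta)$ costs at most $\delta\sum_{\ell,i}\mathbb E\big[\sigma_i^\ell|R_i^\ell-\bar\xi_i''(\ell\delta)|^{1/2}\big]$. This is $O(\epsilon n)$ by Cauchy–Schwarz, (3), and Lemma 3.2. Now apply (4). ∎

*Proof of Theorem 1.4.* By Lemma 2.4, it suffices to bound $\mathbb EH'(x^L)$ from below, where $H'(x)=\langle\tilde h,x\rangle+F_{J'}(x)$. Conditionally on a good $J'$, Proposition 3.3 applies. The tail bound (9) below gives $\mathbb E\max_{[-1,1]^n}|H'|^2=O(n^2)$. By Cauchy–Schwarz, the event that $J'$ is not good costs $O(ne^{-n/(2\epsilon)})=O(\epsilon n)$. Multiplying by $\sqrt\Delta$ gives (1). ∎

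*Proof of Theorem 1.5.* Let $J$ be good. Step 1 leaves $\tilde J$ unchanged, so Proposition 3.3 gives the bound on $\mathrm{val}_J$.

Under the product law, the $x_i^L$ are independent and centered, so constraint $a$ has mean $\mathbb E[f_a]$ under either signing. The expectations of $\mathrm{val}_J$ and $\mathrm{val}_{\tilde J}$ therefore differ by at most $2\sum_a\mathrm{tv}(\partial a)$, where $a$ ranges over the re-signed constraints. Lemma 3.1, with $N\le\eta n\Delta/\lambda$ and $N'=\lambda$, bounds this by $\mathsf pL\sqrt\eta\,n\sqrt\Delta\le\epsilon n\sqrt\Delta$. ∎

## 4 Correlating the inputs on an arbitrary hypergraph

We now prove Proposition 2.3. Fix a state and write $B=B_J=\sum_aB^a$, where $B^a$ is the contribution of constraint $a$. The matrix $B^a$ is supported on the off-diagonal part of $\partial a\times\partial a$, and its entries are at most $\mathsf p/\sqrt\Delta$ in absolute value. For uniform $J$, the $B^a$ are independent and centered.

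Let $v_{ij}=\mathbb E_JB_{ij}^2$. Distinct monomials in the signs are orthonormal, so $\sum_jv_{ij}=\sigma_i^2R_i$. With $\mathbf i=\sqrt{-1}$, define
$$\kappa=\frac\epsilon{r^2K^4},\qquad b_i=\sqrt{\sigma_i^2\theta_i^2+\epsilon^2},\qquad\rho_i=\Big(b_i^2+\sum_jv_{ij}\Big)^{1/2},$$
$$g_i=\sqrt{\rho_i^{-2}-\kappa^2}+\kappa\mathbf i,\qquad z_i=\frac1{g_i}+\sum_jv_{ij}g_j.$$
None of these depends on the signs. We have $\epsilon\le\rho_i\le rK^2$, so $\kappa\rho_i\le\epsilon$ and $\kappa\rho_i^2\le\epsilon$. Since $|g_i|=1/\rho_i$, we get $|z_i|\le\mathsf p$ and $\operatorname{Im}z_i=-\kappa b_i^2$.

Put $Y=\mathrm{diag}(z)-B$, $G=Y^{-1}$, and $\Theta=\mathrm{diag}(b)$. For any real symmetric $B$, the matrix $G$ is symmetric and
$$\|G\|\le\frac1{\kappa\epsilon^2}\le\mathsf p,\qquad G\Theta^2G^*=\frac{\operatorname{Im}G}\kappa,\qquad(BG)_{ii}=z_iG_{ii}-1.\tag{6}$$
The middle identity is $G-G^*=G(Y^*-Y)G^*$. The shift $z$ is designed so that $G_{ii}\approx g_i$. We measure the error by
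$$\phi_J(\pi)=\sum_i|G_{ii}-g_i|.$$

To define $V$, we replace $G$ by the polynomial
$$\tilde G=\Delta^{-2}\sum_{k=0}^{\Delta^3-1}(I-\Delta^{-2}Y^*Y)^k\,Y^*.$$
The singular values of $Y$ lie between $\kappa\epsilon^2$ and $\mathsf p\sqrt\Delta\le\Delta$. Also $G-\tilde G=(I-\Delta^{-2}Y^*Y)^{\Delta^3}G$. Hence $\|G-\tilde G\|\le\mathsf pe^{-\Delta/\mathsf p}\le\eta$.

For a complex matrix $A$, write $[A]$ for the real block matrix $(\operatorname{Re}A\ \ \operatorname{Im}A)$. Let $V'$ be obtained from $[\tilde G\Theta]$ by projecting each row onto the unit ball. Let $V_J(\pi)$ be $V'$ followed by the non-negative diagonal block that gives every row length $1$.

This matrix has norm at most $\mathsf p$. Row $j$ of $Y$ depends only on data within distance $2$ of $j$, and $\tilde G$ has degree less than $2\Delta^3$ in $Y$ and $Y^*$. This proves the first paragraph of Proposition 2.3.

### 4.1 The diagonal of the resolvent

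**Lemma 4.1.** *Fix a state and a signing. For each $a$, let $G^{(a)}$ be the resolvent after an arbitrary change to the signs of constraint $a$ alone. Then for every matrix $U$,*
$$\sum_a\big|\operatorname{tr}U(G^{(a)}-G)\big|^2\le\mathsf p\,\eta\,\|U\|_F^2.$$

*Proof.* Let $D$ be the change in $B^a$, and let $N=GUG$. Since $G^{(a)}-G=GDG+GDG^{(a)}DG$,
$$\big|\operatorname{tr}U(G^{(a)}-G)\big|\le\frac{\mathsf p}{\sqrt\Delta}\sum_{j\ne k\in\partial a}|N_{jk}|+\frac{\mathsf p}\Delta\sum_{j,k\in\partial a}|N_{jk}|.$$
Square and sum over $a$. An off-diagonal entry of $N$ appears for at most $\lambda$ constraints, and a diagonal entry for at most $\Delta$. The total is at most $\mathsf p(\lambda/\Delta+1/\Delta)\|N\|_F^2$. ∎

**Lemma 4.2.** *For each fixed state $\pi$, we have $\mathbb E_J\,\phi_J(\pi)\le\mathsf p\,\eta^{1/4}n$.*

*Proof.* Let $m_i=\mathbb EG_{ii}$. Lemma 4.1 and the Efron–Stein inequality give $\mathbb E|G_{ii}-m_i|^2\le\mathsf p\eta$. It remains to compare $m$ with $g$.

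*An approximate equation for $m$.* Let $G^a=(Y+B^a)^{-1}$. It is independent of $B^a$, and $\|G-G^a\|\le\mathsf p/\sqrt\Delta$. We have $G=G^a+G^aB^aG^a+G^aB^aG^aB^aG$ and $\mathbb EB^a=0$. So, up to an error $\mathsf p\Delta^{-3/2}$,
$$\mathbb E(B^aG)_{ii}=\sum_{j,k,l\in\partial a}\mathbb E[B^a_{ij}B^a_{kl}]\ \mathbb E[G_{jk}G_{li}].$$
Sum this over $a\in\partial i$. By the variance bound, the terms with $k=j$ and $l=i$ give $\sum_jv_{ij}m_jm_i$, up to $\mathsf p\eta$. Every other term contains an off-diagonal entry of $G$. Summed over all $i$, those terms contribute at most
$$\frac{\mathsf p}\Delta\,\mathbb E\sum_a\sum_{j\ne k\in\partial a}|G_{jk}|\le\frac{\mathsf p}\Delta\,\mathbb E\sqrt{r^2|E|\,\lambda\|G\|_F^2}\le\mathsf p\sqrt\eta\,n,$$
because $|E|\le n\Delta$. Define $m_i'=1/(z_i-\sum_jv_{ij}m_j)$. Since $\operatorname{Im}m_j\ge0$, we have $|m_i'|\le\mathsf p$. The last identity in (6) now gives $\sum_i|m_i/m_i'-1|\le\mathsf p\sqrt\eta\,n$, and hence
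$$\sum_i|m_i-m_i'|\le\mathsf p\sqrt\eta\,n.\tag{7}$$

*Stability of the equation.* From the definitions,
$$m_i'-g_i=m_i'g_i\sum_jv_{ij}(m_j-g_j),\qquad\operatorname{Im}m_i'=|m_i'|^2\Big(\kappa b_i^2+\sum_jv_{ij}\operatorname{Im}m_j\Big).$$
Since $|m_i'|\ge1/\mathsf p$, we have $\operatorname{Im}m_i'\ge1/\mathsf p$. Also, (6) and $\sum_jY_{ij}G_{ji}=1$ give
$$\operatorname{Im}G_{ii}\ge\kappa\epsilon^2\sum_j|G_{ij}|^2\ge\frac{\kappa\epsilon^2}{\sum_j|Y_{ij}|^2},$$
so $\operatorname{Im}m_i\ge1/\mathsf p$ by Jensen's inequality.

Let $\psi_i(w)=|w-g_i|^2/\operatorname{Im}w$. This function is $\mathsf p$-Lipschitz on the segment from $m_i$ to $m_i'$. By $|g_i|=1/\rho_i$ and Cauchy–Schwarz,
$$\rho_i^2\psi_i(m_i')=\frac{\big|\sum_jv_{ij}(m_j-g_j)\big|^2}{\kappa b_i^2+\sum_jv_{ij}\operatorname{Im}m_j}\le\sum_jv_{ij}\psi_j(m_j).$$
Sum over $i$ and use $\sum_iv_{ij}=\rho_j^2-b_j^2$. With (7), this gives
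$$\epsilon^2\sum_i\psi_i(m_i)\le\sum_i\rho_i^2\big(\psi_i(m_i)-\psi_i(m_i')\big)\le\mathsf p\sqrt\eta\,n.$$
Thus $\sum_i|m_i-g_i|^2\le\mathsf p\sqrt\eta\,n$, and the lemma follows by Cauchy–Schwarz. ∎

### 4.2 All states at once

We use the following inequality [BLM13, Theorem 6.7]. Let $X$ be a function of independent random variables, and let $X_a$ be its infimum over the $a$th variable. If $\sum_a(X-X_a)^2\le v$ always, then
$$\mathbb P(X>\mathbb EX+t)\le e^{-t^2/(2v)}.\tag{8}$$

**Lemma 4.3.** *With probability at least $1-e^{-n/\epsilon}$ over $J$, we have $|F_J|\le n/\epsilon$ and $\|\nabla^2F_J\|_F\le\sqrt n/\epsilon$ on $[-2,2]^n$, and $\phi_J(\pi)\le\mathsf p\,\eta^{1/4}n$ for every state $\pi$.*

*Proof.* Both $|F_J|$ and $\|\nabla^2F_J\|_F$ are convex in each coordinate, so their maxima are attained on $\{\pm2\}^n$. At such a point, $F_J$ is a sum of at most $n\Delta$ independent centered terms of size $O(\Delta^{-1/2})$. Hoeffding's inequality gives
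$$\mathbb P\Big(\max_{[-2,2]^n}|F_J|>tn\Big)\le2^{n+1}e^{-\Omega(t^2n)}.\tag{9}$$
At the same point, $\|\nabla^2F_J\|_F=\max_{\|U\|_F\le1}\langle U,\nabla^2F_J\rangle$ has mean $O(\sqrt n)$. Re-signing $a$ lowers it by at most $O(\Delta^{-1/2})\sum_{j\ne k\in\partial a}|U_{jk}|$, where $U$ is the maximizer. So (8) applies with $v=O(1)$. The first two claims therefore fail with probability $e^{-\Omega(n/\epsilon^2)}$.

Similarly, $\phi_J(\pi)$ is the maximum of $\operatorname{Re}\operatorname{tr}U(G-\mathrm{diag}(g))$ over diagonal unitary $U$. By Lemma 4.1, (8) applies with $v=\mathsf p\eta n$. So $\phi_J(\pi)$ exceeds its mean by $\eta^{1/4}n$ with probability at most $\exp(-n\eta^{-1/2}/\mathsf p)\le\exp(-n\eta^{-1/4})$. The states have an $\eta$-net in $\ell_\infty$ of size at most $(3K/\eta)^{3n}$. By Lemma 4.2 and a union bound, the third claim holds on the net except with probability $e^{-2n/\epsilon}$.

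Finally, move a state by at most $\eta$ in $\ell_\infty$. Each row of $(v_{ij})$ moves by at most $\mathsf p\eta$ in $\ell_1$, so each $g_i$ and $z_i$ moves by at most $\mathsf p\eta$. By Fact 2.5 applied to $\nabla^2F_J$, the matrix $B$ moves by at most $\mathsf p\eta\sqrt n$ in Frobenius norm. By (6) and the resolvent identity, so does $G$. Hence $\phi_J$ moves by at most $\mathsf p\eta n$. ∎

*Proof of Proposition 2.3.* We show that a signing $J$ as in Lemma 4.3 is good. Property 1 is immediate. For property 2, fix a state and a signing $\tilde J$ close to $J$.

At most $\lambda$ constraints contribute to each entry of $B$, so
$$\|B_{\tilde J}-B_J\|_F^2\le\lambda\cdot\frac{\eta n\Delta}\lambda\cdot\frac{\mathsf p}\Delta=\mathsf p\eta n.$$
Consequently $\phi_{\tilde J}(\pi)\le\mathsf p\eta^{1/4}n$ and $\|B_{\tilde J}\|_F\le\mathsf p\sqrt n$. Also, $\mathrm{gain}_J$ and $\mathrm{gain}_{\tilde J}$ differ by at most $\mathsf p\sqrt\eta\,n$ at $V_{\tilde J}(\pi)$. From here on, all objects refer to $\tilde J$.

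Let $V^\circ=[G\Theta]$. By (6), $V^\circ(V^\circ)^{\mathsf T}=\operatorname{Im}G/\kappa$, and
$$\mathrm{gain}(V^\circ)=\sum_i\sigma_i\theta_ib_i\operatorname{Re}G_{ii}+\frac1{2\kappa}\operatorname{Im}\sum_iz_iG_{ii}.$$
Replace $G_{ii}$ by $g_i$, at a cost of $\mathsf p\phi$. We have $z_ig_i=1+\sum_jv_{ij}g_ig_j$ and $\operatorname{Im}(g_ig_j)=\kappa(\operatorname{Re}g_i+\operatorname{Re}g_j)$. Using $b_i\ge\sigma_i\theta_i$ and then $\operatorname{Re}g_i\ge1/\rho_i-\kappa$, we obtain
$$\mathrm{gain}(V^\circ)\ge\sum_i(\rho_i^2-\epsilon^2)\operatorname{Re}g_i-\mathsf p\phi\ge\sum_i\rho_i-2\epsilon n-\mathsf p\phi.$$

Row $i$ of $V^\circ$ has squared length $\operatorname{Im}G_{ii}/\kappa$, and $\operatorname{Im}g_i=\kappa$. Its squared distance from the unit ball is therefore at most $|G_{ii}-g_i|/\kappa$. Projection onto the ball is a contraction, so
$$\|V'-V^\circ\|_F\le\|(\tilde G-G)\Theta\|_F+\sqrt{\phi/\kappa}\le\mathsf p\eta^{1/8}\sqrt n.$$
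Since $\|V'\|,\|V^\circ\|\le\mathsf p$ and $\|B\|_F\le\mathsf p\sqrt n$, the gains of $V'$ and $V^\circ$ differ by at most $\mathsf p\eta^{1/8}n$. The appended diagonal block does not affect the gain, because $B$ has zero diagonal. We conclude by (2) and $\rho_i\ge\sigma_i\sqrt{\theta_i^2+R_i}$. ∎

## 5 Choosing the schedules

It is convenient to use the time $s=\xi'(t)$, which ends at $T=\xi'(1)$. Given a step function $\mu$, put $\gamma(\xi'(t))=\mu(t)$, and put $\gamma=0$ on $[0,\xi'(0))$. Let $\tau(s)=\inf\{t\ge0:\xi'(t)\ge s\}$. Then
$$\mathsf P_\xi(\mu)=\Psi(0,0)-\frac12\int_0^T\gamma\tau\,ds,\qquad\Psi_s+\tfrac12(\Psi_{xx}+\gamma\Psi_x^2)=0,\qquad\Psi(T,x)=|x|.\tag{10}$$
If $\gamma=m$ on $[s,s')$, the Cole–Hopf formula reads
$$\Psi(s,x)=\tfrac1m\log\mathbb E\exp\big(m\Psi(s',x+\sqrt{s'-s}\,Z)\big),\tag{11}$$
with a plain expectation when $m=0$. So $\Psi$ is monotone in its terminal condition. Comparison with the solutions $\pm x+\frac12\int_s^T\gamma$ gives
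$$\Psi(s,x)\ge|x|+\frac12\int_s^T\gamma.\tag{12}$$

**Lemma 5.1.** *We have $0\le\mathsf{ALG}_\xi\le\sqrt{\xi'(1)}$, and $\mathsf{ALG}_{k^2\xi}=k\,\mathsf{ALG}_\xi$ for $k\ge0$. If two mixtures satisfy $\xi'\le\tilde\xi'$ on $[0,1]$, then $\mathsf{ALG}_\xi\le\mathsf{ALG}_{\tilde\xi}$.*

*Proof.* The bounds follow from (12) and from the choice $\mu=0$. For scaling, replace $\mu$ by $\mu/k$ and $\Phi(t,x)$ by $k\Phi(t,x/k)$.

For monotonicity, take $\gamma$ admissible for $\tilde\xi$. Its restriction to $[0,T)$ is admissible for $\xi$. By (12) at time $T$ and (11), $\tilde\Psi(0,0)\ge\Psi(0,0)+\frac12\int_T^{\tilde T}\gamma$. Now use (10), together with $\tilde\tau\le\tau$ on $[0,T]$ and $\tilde\tau\le1$. ∎

Set $\nu=\epsilon^2$. It suffices to prove Proposition 2.2 for $\xi+\nu t^2/2$ in place of $\xi$. This change does not decrease $\mathsf{ALG}$, keeps $\xi'(0)$ fixed, and, given (3), changes the left side of (4) by $O(\sqrt\nu)$. We may thus assume
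$$\nu\le\xi''\le r+1,\qquad\xi'(0)\le1,\qquad T\le2.$$

### 5.1 A continuous schedule

Let $\beta=\nu^{-5}$, and let $W$ be a standard Brownian motion. In the next lemma, $y(t)-y(0)$ is the variance of the linear term that has been revealed by time $t$.

**Lemma 5.2.** *There are a supermartingale $u_s\in[0,\beta]$ adapted to $W$ and a non-decreasing, $2\nu^{-2}$-Lipschitz function $y:[0,1]\to[-\xi'(0),0]$ with $y(1)=0$, such that the following hold. With $M_s=\int_0^su\,dW$ and $q(s)=\mathbb EM_s^2$,*
$$|M_s|\le1,\qquad\int_0^T\mathbb Eu_s\,ds\ge\mathsf{ALG}_\xi-\nu,\qquad\big|q(\xi'(t)+y(t))-t\big|\le6\nu^2\quad\text{for all }t\in[0,1].$$

*Proof.* In (10), replace the terminal condition by $\beta^{-1}\log(2\cosh\beta x)$, which lies between $|x|$ and $x\tanh(\beta x)+1/\beta$. Call the resulting functional $\mathsf P^\beta$. Then $\mathsf P^\beta\ge\mathsf{ALG}_\xi$, and (12) still holds.

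Split $[0,1]$ into $\lceil(r+1)\beta^2/\nu^2\rceil$ equal intervals $I_k$. Let $\mu$ minimize $\mathsf P^\beta$ over the compact set of functions with a constant value $\mu_k\in[0,\beta]$ on each $I_k$.

*The martingale.* By (11), $\Psi$ is even in $x$, smooth in $x$ and the $\mu_k$, and has bounded $x$-derivatives of every positive order. Differentiating (11) gives
$$\Psi_x(s,\cdot)=\langle\Psi_x\rangle,\qquad\Psi_{xx}(s,\cdot)=\langle\Psi_{xx}\rangle+m\big(\langle\Psi_x^2\rangle-\langle\Psi_x\rangle^2\big),$$
where $\langle\cdot\rangle$ is the tilted average at time $s'$. Since $m\le\beta$, the inequalities $0<\Psi_{xx}\le\beta(1-\Psi_x^2)$ propagate backward from time $T$.

Let $dX_s=\gamma\Psi_x(s,X_s)\,ds+dW_s$ with $X_0=0$. Set $M_s=\Psi_x(s,X_s)$ and $u_s=\Psi_{xx}(s,X_s)$. Itô's formula gives
$$dM=u\,dW,\qquad du=-\gamma u^2\,ds+\Psi_{xxx}\,dW,\qquad d\Psi(s,X_s)=\tfrac12\gamma M^2\,ds+M\,dW.$$
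So $M_0=0$, $|M|\le1$, and $u$ is a supermartingale in $(0,\beta]$.

*First-order conditions.* Let $e(t)=q(\xi'(t))-t$. Then $-1\le e'\le(r+1)\beta^2$, so $e$ varies by at most $\nu^2$ on each $I_k$. The derivative $\dot\Psi=\partial\Psi/\partial\mu_k$ vanishes at time $T$ and solves
$$\dot\Psi_s+\tfrac12\dot\Psi_{xx}+\gamma\Psi_x\dot\Psi_x=-\tfrac12\Psi_x^2\,\mathbf 1[s\in\xi'(I_k)].$$
By Itô's formula, $\partial\mathsf P^\beta/\partial\mu_k=\frac12\int_{I_k}\xi''e\,dt$. This integral is at most $0$ if $\mu_k>0$, and at least $0$ if $\mu_k<\beta$. Therefore
$$\int_0^1\xi''\mu e\,dt\le0,\qquad e\le\nu^2\text{ where }\mu>0,\qquad e\ge-\nu^2\text{ where }\mu<\beta.\tag{13}$$

*The value.* The upper bound on the terminal condition gives
$$\Psi(0,0)+\frac12\int_0^T\gamma q=\mathbb E\Psi(T,X_T)\le\mathbb E[X_TM_T]+\frac1\beta=\int_0^T\gamma q+\int_0^T\mathbb Eu+\frac1\beta.$$
Hence $\mathsf P^\beta(\mu)\le\int_0^T\mathbb Eu+\frac12\int_0^1\xi''\mu e+1/\beta$. With (13), this proves the bound on $\int\mathbb Eu$.

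*A lower bound on $e$.* Let $l$ be the measure of $\{\mu=\beta\}$. By (12),
$$\frac{\beta\nu l^2}4\le\frac12\int_0^1\xi''\mu\,(1-t)\,dt\le\mathsf P^\beta(\mu)\le\mathsf P^\beta(0)\le3,$$
so $l\le4\nu^2$. Since $e(0)\ge0$ and $e'\ge-1$, (13) gives $e\ge-5\nu^2$ everywhere.

*The function $y$.* On an interval where $\gamma=0$, the process $u$ is a martingale, so $q'=\mathbb Eu^2$ is non-decreasing and $q$ is convex. As $\xi'$ is convex, (13) shows that $e$ is convex on every component of $\{e>\nu^2\}$. No component can then have $e=\nu^2$ at both endpoints. Since $e(1)\le0$, the set $\{e>\nu^2\}$ is an initial interval $[0,t_*)$, possibly empty.

Set $y=0$ on $[t_*,1]$. For $t<t_*$, set
$$y(t)=q^{-1}(t+\nu^2)-\xi'(t)\le0.$$
If $t_*>0$, then $q$ is convex and strictly increasing on $[0,\xi'(t_*)]$. So $y$ is concave on $[0,t_*]$ and attains its maximum $0$ at $t_*$. It follows that $y$ is non-decreasing. Moreover $y(0)\ge-\xi'(0)$, and $|q(\xi'(t)+y(t))-t|\le5\nu^2$ for all $t$.

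Finally, replace $y$ by its linear interpolation on $\lceil\nu^{-2}\rceil$ equal intervals. This gives the Lipschitz bound. By monotonicity, it increases the last error by at most $\nu^2$. ∎

### 5.2 From the continuous schedule to a discrete one

Lemma 5.2 controls the total variance of the martingale, whereas (3) concerns its rate of growth. A short random delay converts one bound into the other.

*Proof of Proposition 2.2.* Recall that $\delta\le\nu^{20}$ and $\Lambda\ge1/\nu$.

*Discretizing.* Let $s_\ell=\xi'(\ell\delta)+y(\ell\delta)$, so that $0<s_{\ell+1}-s_\ell=O(\nu^{-2}\delta)$. The seed contains $W$ on $[0,s_0]$ and the Brownian bridges on the intervals $[s_\ell,s_{\ell+1}]$. The inputs supply the increments $W_{s_{\ell+1}}-W_{s_\ell}=\sqrt{s_{\ell+1}-s_\ell}\,\zeta_{\ell+1}$. Define
$$\sigma_\ell^\circ=u_{s_\ell}\sqrt{\frac{s_{\ell+1}-s_\ell}\delta},\qquad\theta_\ell^\circ=\sqrt{\frac{y((\ell+1)\delta)-y(\ell\delta)}\delta}.$$
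Both are $O(\nu^{-6})\le K$, and $\delta\sum_\ell(\theta_\ell^\circ)^2\le\xi'(0)$.

Since $\beta-u$ is a non-negative submartingale, $\mathbb E(u_s-u_{s'})^2\le\mathbb E(\beta-u_s)^2-\mathbb E(\beta-u_{s'})^2$ for $s'\le s$. The right side telescopes, so
$$\sum_\ell\int_{s_\ell}^{s_{\ell+1}}\mathbb E(u_s-u_{s_\ell})^2\,ds\le\beta^2\max_\ell(s_{\ell+1}-s_\ell)\le\nu^4.\tag{14}$$
With Lemma 5.2, this gives, for all $0\le k\le\ell\le L$,
$$\delta\sum_{k\le j<\ell}\mathbb E(\sigma_j^\circ)^2=q(s_\ell)-q(s_k)+O(\nu^2)=(\ell-k)\delta+O(\nu^2).\tag{15}$$

*Delaying.* Let $D_0=\lceil\nu L\rceil$, and add to the seed an independent uniform $D\in\{1,\dots,D_0\}$. Ignore the first $D$ inputs, and run the construction above on $\zeta_{D+1},\zeta_{D+2},\dots$. That is, set $\sigma_\ell'=\sigma^\circ_{\ell-D}$ and $\theta_\ell=\theta^\circ_{\ell-D}$, both zero for $\ell<D$. Averaging over $D$ and using (15) gives $\mathbb E(\sigma_\ell')^2=\min(1,\ell/D_0)+O(\nu)$. This proves (3) for $\sigma'$.

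Since $\xi''$ is non-decreasing and $D\ge1$, we have $s_{j+1}-s_j\le\delta\big((\theta_j^\circ)^2+\xi''((j+D)\delta)\big)$. Therefore
$$\delta\sum_\ell\mathbb E\Big[\sigma_\ell'\sqrt{\theta_\ell^2+\xi''(\ell\delta)}\Big]\ge\sum_{j<L-D_0}(s_{j+1}-s_j)\,\mathbb Eu_{s_j}\ge\int_{s_0}^{s_{L-D_0}}\mathbb Eu_s\,ds.$$
By Cauchy–Schwarz, the omitted part of $\int_0^T\mathbb Eu$ is at most $\sqrt{T\,(q(s_0)+q(T)-q(s_{L-D_0}))}=O(\sqrt\nu)$. This proves (4) for $\sigma'$.

*Stopping.* Let $x'$ be the path of $\sigma'$. By (14), $q(s_0)\le6\nu^2$, and $\mathbb E(Z-\chi(Z))^2=O(\Lambda^{-2})$, the endpoint $x_L'$ is within $O(\nu)$ of $M_{s_{L-D}}\in[-1,1]$ in $L^2$.

Let $\ell_*$ be the first time that $|x_\ell'|>1-\nu$, or $L$ if there is none. Set $\sigma_\ell=\sigma_\ell'\mathbf 1[\ell<\ell_*]$. Each step has size at most $\sqrt\delta K\Lambda\le\nu$, so the stopped path stays in $[-1,1]$. By optional stopping,
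$$\mathbb E\chi(Z)^2\cdot\delta\sum_\ell\mathbb E(\sigma_\ell'-\sigma_\ell)^2=\mathbb E\big[(x_L')^2-(x'_{\ell_*})^2\big]\le\mathbb E\big((x_L')^2-(1-\nu)^2\big)_+=O(\nu).$$
Since $(\sigma_\ell'-\sigma_\ell)^2=(\sigma_\ell')^2-\sigma_\ell^2$, stopping changes the left side of (3) by $O(\nu)$. By Cauchy–Schwarz, it changes the left side of (4) by $O(\sqrt\nu)$. As $\nu=\epsilon^2$, the schedule $(\sigma,\theta)$ has all the required properties. ∎

## 6 Open questions

Can the radius in Theorem 1.4 be made independent of $\Delta$ at fixed accuracy? The number of steps already is. The dependence enters only through the polynomial approximation of the resolvent.

We do not know the best exponent $c$. For very uneven degrees, one would also like an error term that scales with $\sum_i\sqrt{d_i}$ in place of $n\sqrt\Delta$.

For predicates without linear terms, our analysis uses only that the signing is good, which is a deterministic property. It would be useful to have a combinatorial condition on a signed hypergraph that implies it.

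## Appendix A: From random CSPs to bounded templates

*Proof of Corollary 1.6.* Let $\Delta=\lceil2r\alpha\rceil$. Discard every constraint that repeats a variable, shares two variables with another constraint, or contains a variable lying in more than $\Delta$ constraints. These tests are local and ignore the signs. What remains is a $(\Delta,1)$-bounded template with a uniform signing. Run $\mathcal A$ on it with $\eta=1/\Delta$.

*Expectation.* The signs of a discarded constraint are independent of the output. If its variables are distinct, it is therefore satisfied with probability $\mathbb E[f]$. The expected number of constraints that repeat a variable is $O(\alpha)$.

By Chebyshev's inequality, a given constraint is discarded with probability at most $1/\alpha+o_n(1)$. Let $d_i$ be the minimum, over the $r$ positions, of the number of remaining constraints with $i$ in that position. Before discarding, each count has mean $\alpha$ and variance at most $\alpha$. Hence
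$$\mathbb E(\alpha-d_i)_+\le r\sqrt\alpha+r+o_n(1),\qquad\mathbb E\sqrt{d_i}\ge\sqrt\alpha-\frac{\mathbb E(\alpha-d_i)_+}{\sqrt\alpha}\ge\sqrt\alpha-O(1).$$
Coefficientwise $\xi_i\ge d_i\xi_f$, so Lemma 5.1 gives $\mathsf{ALG}_{\xi_i}\ge\sqrt{d_i}\,\mathsf{ALG}_{\xi_f}$. By Theorem 1.4, the expected satisfied fraction is at least $\mathbb E[f]+\mathsf{ALG}_{\xi_f}/\sqrt\alpha-O(\alpha^{-1/2-c})-o_n(1)$.

*Concentration.* Here $O_\alpha(\cdot)$ may depend on $\alpha$. Resampling one constraint changes $O_\alpha(1)$ remaining constraints, and hence $O_\alpha(1)$ outputs. Each affected variable lies in a remaining constraint before or after the change, so its degree is at most $\Delta+1$. Resampling the label of $i$ also changes $O_\alpha(1)$ outputs, all at variables of degree at most $\Delta$, except possibly $i$ itself.

Degrees have second moment $O_\alpha(1)$. By the Efron–Stein inequality, the number of satisfied constraints has variance $O_\alpha(n)$. The same argument bounds the variance of the inner product of the outputs on two $t$-correlated instances, whether the labels are shared, independent, or fixed. Chebyshev's inequality gives both the high-probability bound and overlap concentration. ∎

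## Appendix B: Separating the linear terms

*Proof of Lemma 2.4.* A *group* $\Gamma$ is the set of all pairs $(a,i)$ with a given variable $i$ and a given nonzero value $\hat f_\Gamma$ of $\hat f_a(\{i\})$. Fourier coefficients are multiples of $2^{-r}$ in $[-1,1]$, so each variable has $O(1)$ groups. Signs outside all groups are left unchanged.

For each group, let $X_\Gamma$ be the sum of its signs, and draw an independent copy $X_\Gamma'$. Flip a uniformly random set of $|X_\Gamma-X_\Gamma'|/2$ signs of the appropriate kind, so that the sum becomes $X_\Gamma'$. This defines $J'$. Given $X$ and $X'$, the new signs in $\Gamma$ are uniform subject to having sum $X_\Gamma'$. So $J'$ is uniform and independent of $X$.

Using fresh randomness, couple $X_\Gamma$ to $N_\Gamma\sim\mathcal N(0,|\Gamma|)$ by quantiles. The $L^1$ Berry–Esseen theorem gives $\mathbb E|X_\Gamma-N_\Gamma|=O(1)$. Let $\tilde h_i=\Delta^{-1/2}\sum_\Gamma\hat f_\Gamma N_\Gamma$, summed over the groups of $i$. Then $\tilde h$ has the stated law, is independent of $J'$, and satisfies $\mathbb E\|h_J-\tilde h\|_1=O(n/\sqrt\Delta)$.

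It remains to compare $F_J$ with $F_{J'}$. Condition on $X$ and $X'$. Within a group, the pairs $(J_{a,i},J'_{a,i})$ form a uniformly random arrangement with fixed frequencies. Let $\mathbb Q$ be the law under which all pairs are independent, each drawn from the frequencies of its group. Outside the groups, $\mathbb Q$ takes $J_{a,i}=J'_{a,i}$ uniform.

Under $\mathbb Q$, a group has exactly its prescribed frequencies with probability at least $(\Delta+1)^{-4}$ [CT06, Theorem 11.1.4]. So the true conditional law has density at most $(\Delta+1)^{O(n)}$ with respect to $\mathbb Q$.

Fix $x\in\{\pm1\}^n$, and write $\sqrt\Delta\,(F_J(x)-F_{J'}(x))=\sum_aY_a$, with one term per constraint. Under $\mathbb Q$, the $Y_a$ are independent and $O(1)$, and $Y_a=0$ unless a sign of $a$ was flipped. Every monomial of $Y_a$ involves at least two independent signs, so its mean is bounded in absolute value by a constant times the sum of their squared means. Thus $\sum_a\mathbb E_{\mathbb Q}Y_a^2=O(S_1)$ and $\sum_a|\mathbb E_{\mathbb Q}Y_a|=O(S_2)$, where
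$$S_1=\sum_\Gamma|X_\Gamma-X_\Gamma'|,\qquad S_2=\sum_\Gamma\frac{X_\Gamma^2+(X_\Gamma')^2}{|\Gamma|}.$$
For $0<t\le1$, it follows that $\log\mathbb E_{\mathbb Q}\exp(\pm t\sum_aY_a)=O(tS_2+t^2S_1)$. Sum the exponential moments over $x$ and the sign, change measure, and apply Jensen's inequality. This gives
$$\mathbb E\Big[\max_x\Big|\sum_aY_a\Big|\ \Big|\ X,X'\Big]=O\Big(\frac{n\log(\Delta+1)}t+S_2+tS_1\Big).$$
We have $\mathbb ES_1=O(n\sqrt\Delta)$ and $\mathbb ES_2=O(n)$. Taking $t=\Delta^{-1/4}$, we obtain
$$\mathbb E\max_x|F_J(x)-F_{J'}(x)|=O\big(n\Delta^{-1/4}\log(\Delta+1)\big).$$
By multilinearity, the maximum over $[-1,1]^n$ equals the maximum over $\{\pm1\}^n$. By (2), this error and the error in the linear part total at most $\epsilon n$. ∎
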